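# The Cost of Privacy for Rank $U$-Statistics under Secure Computation in Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

If pairs of users may release noisy functions of their joint data, any bounded $U$-statistic of degree 2 can be estimated under $\epsilon$-differential privacy with Mean Squared Error (MSE) $O(1/n\epsilon^2)$, whatever the data distribution (Bell et al., 2020). We determine how far this extends to higher degrees, for all statistics based on ranks. When each release involves at most $t$ users, the minimax MSE is $\Theta(\min\{1,1/n\epsilon^{2\kappa}\})$, where $\kappa$ is an integer invariant of the statistic and of $t$. A one-round protocol attains this rate, and the lower bound allows any number of adaptive releases by overlapping groups. With pairs, the rate is $1/n\epsilon^2$ for Kendall's tau, $1/n\epsilon^4$ for Spearman's rho, $1/n\epsilon^6$ for the Bergsma–Dassios sign covariance, and $1/n\epsilon^{2r-2}$ for the volume under the ROC surface with $r$ classes.

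## 1 Introduction

Rank statistics are popular because their guarantees do not depend on the data distribution. This property is hard to preserve under local differential privacy (LDP), since no user can compare her value with another user's. Known LDP bounds for the Area under the ROC Curve (AUC) and Kendall's tau grow with the size of the domain (Bell et al., 2020; Ghazi et al., 2023).

Bell et al. (2020, Theorem 5) remove this dependence by letting two users securely compute and release a noisy kernel value. Their protocol has MSE $O(1/n\epsilon^2)$, and at high privacy it works best when each user joins a single pair. They suggest extending their ideas to higher degrees, naming the Volume Under the ROC Surface (VUS), and they leave open the trade-offs offered by larger secure computations.

Later work on higher degrees uses a trusted curator (Chaudhuri et al., 2024), or secret-shares the kernel values of full tuples and aggregates them across all users (Sinh and Ramon, 2026). Feldman and Ghazi (2017) separate different group sizes for learning problems when each query sees a fresh tuple. We know of no lower bound for overlapping groups, where earlier releases make the inputs dependent in the eyes of the aggregator.

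We find the optimal error of every rank statistic for every group size $t\ge2$. Our contributions are the following.

1. We attach an integer $\kappa$ to each statistic and give a one-round protocol with MSE $O(1/n\epsilon^{2\kappa})$.
2. We prove a matching lower bound, which is our main result. It allows arbitrary randomizers and interaction, and assumes only that the transcript as a whole is private. For AUC and Kendall's tau, it shows that the rate of Bell et al. (2020) is optimal in this model.
3. We show that when $\kappa\ge2$, protocols that use each user once have constant error for every $n$.
4. We compute $\kappa$ for several classical statistics. For VUS with $r$ classes it equals $\lceil (r-1)/(t-1)\rceil$, so the rate $1/n\epsilon^2$ requires groups of $r$ users.

Section 2 sets up the problem. Sections 3 and 4 present the protocol and the lower bound, Section 5 gives the exponents, and Section 6 discusses the scope of the results. The longer proofs are in the appendix.

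## 2 Background

### 2.1 Rank $U$-Statistics

An input is a point of $\mathcal X=\mathcal C\times\mathbb R^p$, consisting of a label from a finite set $\mathcal C$ and $p$ scores. Let $\mathcal M$ be the set of finite measures on $\mathcal X$ under which no score has an atom. The $n$ users hold independent draws from a probability measure $\mu\in\mathcal M$.

The *pattern* $\mathrm{pat}(x_1,\dots,x_m)$ of a tuple records the labels and the order of the $m$ points in each score. A *rank kernel* of degree $r$ is a function $f:\mathcal X^r\to\mathbb R$ that depends only on the pattern. The quantity to estimate is
$$U_f(\mu)=\int f\,d\mu^{\otimes r}.$$
Symmetrizing $f$ does not change $U_f$, so we do not require symmetry.

**AUC and VUS.** For one score $s$ and a label $c\in[r]$, the unnormalized VUS has kernel $\mathbb I[c_i=i\text{ for all }i,\ s_1<\dots<s_r]$ (see Clémençon et al., 2013). The case $r=2$ is the AUC.

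The remaining examples have two scores $(y,z)$ and no label. Write $\alpha_{ij}=\operatorname{sign}(y_j-y_i)$ and $\beta_{ij}=\operatorname{sign}(z_j-z_i)$.

**Rank correlations.** Kendall's tau has kernel $\alpha_{12}\beta_{12}$, and Spearman's rho has kernel $3\alpha_{12}\beta_{13}$.

**Sign covariance.** Let $I_y$ indicate that some threshold separates $y_1,y_2$ from $y_3,y_4$, and define $I_z$ likewise. The statistic $\tau^*$ of Bergsma and Dassios (2014), used to test independence, is the mean of $3I_yI_z-1/3$.

**Pattern frequencies.** We also consider the pattern 1324, with kernel $\mathbb I[y_1<y_2<y_3<y_4,\ z_1<z_3<z_2<z_4]$.

### 2.2 Group Protocols

**Definition 1.** A *$t$-group protocol* starts from public randomness $T_0$ and runs for any finite number of steps. At step $k$, the aggregator uses the transcript $T_{k-1}$ to choose a set $S_k$ of at most $t$ users and a randomizer $\mathcal R_k$ with values in a standard Borel space. The output $Y_k=\mathcal R_k(x_{S_k})$, computed with fresh randomness, is appended to form $T_k$. The estimate $\widehat U$ is a function of the final transcript $T$. The protocol is *$\epsilon$-DP* if changing one input changes the probability of any event about $T$ by a factor of at most $e^\epsilon$.

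With its secure computations idealized, the protocol of Bell et al. (2020) is a 2-group protocol. As in that protocol, no secret state passes from one secure computation to the next. Computations chained through secret shares can emulate a larger one (Goldreich et al., 1987), and we count them as a single group.

The MSE of a protocol is the supremum of $\mathbb E(\widehat U-U_f(\mu))^2$ over probability measures $\mu\in\mathcal M$. Throughout, $t\ge2$, $0<\epsilon\le1$, and $U_f$ is not constant on probability measures. Constants depend only on $f$ and $t$ unless stated otherwise.

## 3 Generic Protocol from Overlapping Groups

**Definition 2.** A *$(t,k)$-moment* is a functional
$$b(\mu)=\int\prod_{l=1}^{j}\mathbb I[\mathrm{pat}(x_{A_l})=\pi_l]\;d\mu^{\otimes m},\qquad j\le k,$$
where each $A_l$ is a tuple of at most $t$ distinct indices, the $A_l$ cover $[m]$, and the $\pi_l$ are patterns. The *exponent* $\kappa=\kappa_t(f)$ is the least $k$ such that $U_f$ equals a polynomial in the $(t,k)$-moments on all probability measures in $\mathcal M$.

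There are finitely many $(t,k)$-moments. The exponent is finite because a pattern is determined by its pairs.

**Protocol.** The idea is to multiply independently perturbed indicators, as is done for subgraph counts under edge LDP (see Eden et al., 2023). Fix a polynomial that expresses $U_f$ through $(t,\kappa)$-moments.

1. *Grouping:* Divide the users evenly among these moments. Split the users assigned to a moment on $m$ points into blocks of size $m$.
2. *Perturbation:* In each block, group $A_l$ releases $\mathbb I[\mathrm{pat}(x_{A_l})=\pi_l]+\mathrm{Lap}(\kappa/\epsilon)$.
3. *Aggregation:* For each moment, multiply the releases within each block, average over the blocks and clip to $[0,1]$. Evaluate the polynomial at these estimates.

**Theorem 1.** *This one-round $t$-group protocol is $\epsilon$-DP and has MSE $O(\min\{1,1/n\epsilon^{2\kappa}\})$.*

*Proof.* Each user takes part in at most $\kappa$ releases, each $(\epsilon/\kappa)$-DP. The product in a block is unbiased for its moment and has variance at most $(1+2\kappa^2/\epsilon^2)^\kappa$. Once $n$ exceeds a constant, each moment has $\Omega(n)$ independent blocks (for smaller $n$, output 0). Clipping does not increase the error, and the polynomial is bounded and Lipschitz on the unit cube. ∎

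## 4 Matching Lower Bound

The protocol above ignores the numerical values of the scores, does not adapt, and relies on basic composition. Our main result shows that these choices cost only a constant factor.

**Theorem 2.** *Let $f$ be a rank kernel and $\kappa=\kappa_t(f)$. There is $c>0$ such that, for all $n$ and $\epsilon\le 1$, every $\epsilon$-DP $t$-group protocol has*
$$\mathrm{MSE}\ \ge\ c\,\min\Big\{1,\frac1{n\epsilon^{2\kappa}}\Big\}.$$
*If $\kappa\ge2$ and each user takes part in at most one release, then $\mathrm{MSE}\ge c$.*

**Analysis.** The proof, given in Appendix A, has three parts.

First, we construct a smooth family $\mu_\theta$ along which $U_f$ moves while all $(t,\kappa-1)$-moments stay fixed. The definition of $\kappa$ only says that $U_f$ is not a polynomial in these moments. We upgrade this to transcendence using Hopf's classical argument (see Milnor and Moore, 1965).

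Second, we bound what one release reveals about $\theta$. The posterior of the inputs is a Gibbs measure whose energy has degree $t$ and differences bounded by $\epsilon$. We expand the contribution of a release in powers of this energy, with a remainder that is uniform in $n$. This step uses path coupling (Bubley and Dyer, 1997) and Stein's method for Gibbs measures (Bresler and Nagaraj, 2019; Reinert and Ross, 2019).

Third, we place the scores so that the low-order terms of the expansion nearly vanish. Ramsey's theorem is a standard way to force comparison-based behavior (Moran et al., 1985; see Alon et al., 2019, for its use in privacy). A protocol may have infinitely many randomizers, so we apply it to second moments of the whole protocol. Hilbert's inequality then removes the dependence on the order of points that share no group, in analogy with the representation of contractable arrays (Kallenberg, 2005).

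Together these steps bound the Fisher information about $\theta$ by $O(\epsilon^{2\kappa-2})$ times the mutual information between transcript and inputs, plus a negligible term. That mutual information is $O(n\epsilon^2)$.

## 5 Exponents of Classical Statistics

**Theorem 3.** *The VUS with $r\ge2$ classes has $\kappa_t=\lceil(r-1)/(t-1)\rceil$. The exponents of the examples for pairs and triples are as follows.*

| Statistic | Degree | $\kappa_2$ | $\kappa_3$ | Minimax MSE with pairs (capped at 1) |
|---|---|---|---|---|
| AUC, Kendall's tau | 2 | 1 | 1 | $1/n\epsilon^2$ |
| Spearman's rho | 3 | 2 | 1 | $1/n\epsilon^4$ |
| Sign covariance $\tau^*$ | 4 | 3 | 2 | $1/n\epsilon^6$ |
| Pattern 1324 | 4 | 4 | 2 | $1/n\epsilon^8$ |
| VUS, $r$ classes | $r$ | $r-1$ | $\lceil (r-1)/2\rceil$ | $1/n\epsilon^{2r-2}$ |

The proof is in Appendix B. The two statistics of degree 4 show that the exponent is not a function of the degree. The same distinction appears in algorithms for counting permutation patterns. Even-Zohar and Leng (2021) express $\tau^*$ through trees of comparisons and find that such trees miss one direction among patterns of size 4. Dudek and Gawrychowski (2020) relate the missing patterns to 4-cycles. Our computations for these two rows follow their ideas.

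## 6 Concluding Remarks

**Choosing the group size.** For rank statistics, the rate $1/n\epsilon^2$ is attainable exactly when $U_f$ is a polynomial in the frequencies of patterns on $t$ points. Otherwise users must take part in several releases, and each further release in the product costs a factor $1/\epsilon^2$.

**Scope.** Theorem 2 concerns guarantees that hold for all distributions, like Theorem 5 of Bell et al. (2020). The hard distributions depend on $n$ and on the protocol, and they live on a very fine grid given by Ramsey's theorem. Some growth of the domain is necessary, since on a fixed finite domain randomized response gives MSE $O(1/n\epsilon^2)$ with a domain-dependent constant.

**Future work.** We have not determined the domain size at which the higher exponents take over. Our proof also uses pure privacy, and the case of $(\epsilon,\delta)$-DP remains open.

## A Details and Proofs for the Lower Bound

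### A.1 A Hard Family of Distributions

Let $\mathcal A$ be the span of the functions $U_g:\mathcal M\to\mathbb R$ over rank kernels $g$ of all degrees. It is an algebra graded by degree, with finite-dimensional pieces $\mathcal A_m$ and $\mathcal A_0=\mathbb R$. It has no zero divisors, because its elements are polynomials along every segment of $\mathcal M$. Let $\mathcal B_k$ be the subalgebra generated by the total mass and the $(t,k)$-moments.

**Lemma 1.** *Every element of $\mathcal A\setminus\mathcal B_k$ is transcendental over $\mathcal B_k$.*

*Proof.* Define $\mu\oplus\nu$ by moving all scores of $\mu$ into $(0,1)$ and all scores of $\nu$ into $(1,2)$ through increasing maps, and adding the two measures. Expand $(\mu\oplus\nu)^{\otimes m}$ according to the set $I$ of points drawn from $\mu$. For fixed $I$, the indicator of a pattern of $x_A$ is either zero or the product of a pattern indicator of $x_{A\cap I}$ and one of $x_{A\setminus I}$.

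Hence $(\Delta u)(\mu,\nu)=u(\mu\oplus\nu)$ defines an algebra homomorphism $\Delta:\mathcal A\to\mathcal A\otimes\mathcal A$. It satisfies $\Delta\mathcal B_k\subseteq\mathcal B_k\otimes\mathcal B_k$, and for $u\in\mathcal A_m$ with $m\ge1$,
$$\Delta u-u\otimes1-1\otimes u\in\textstyle\bigoplus_{0<a<m}\mathcal A_a\otimes\mathcal A_{m-a}.\tag{1}$$

Let $\mathcal D\ne\mathcal A$ be a graded subalgebra containing 1 with $\Delta\mathcal D\subseteq\mathcal D\otimes\mathcal D$. Take a homogeneous $u\notin\mathcal D$ of least degree $m$. By (1), $\mathcal D[u]$ is again graded and stable under $\Delta$.

Choose a linear form $\xi$ on $\mathcal A$ with $\xi(u)=1$ that vanishes on $\mathcal D$ and on all $\mathcal A_a$ with $a\neq m$. A product of two homogeneous elements of positive degree either has degree other than $m$ or lies in $\mathcal D$. Therefore $\xi(vv')=\xi(v)v'(0)+v(0)\xi(v')$ for all $v,v'$, where $0$ is the zero measure. It follows that $\partial=(\mathrm{id}\otimes\xi)\Delta$ is a derivation of $\mathcal A$ with $\partial\mathcal D=0$ and $\partial u=1$. Applying $\partial^j$ to a relation $\sum_{i\le j}v_iu^i=0$ with $v_i\in\mathcal D$ gives $v_j=0$. So $u$ is transcendental over $\mathcal D$.

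Starting from $\mathcal B_k$, finitely many such steps reach any given element of $\mathcal A$. That element thus lies in a polynomial ring over the integral domain $\mathcal B_k$, where every nonconstant element is transcendental. ∎

**Lemma 2.** *There are probability measures $\mu_\theta\in\mathcal M$, $\theta\in[0,1]$, such that every $(t,\kappa-1)$-moment is constant in $\theta$ and $U_f(\mu_0)\ne U_f(\mu_1)$. The density $d\mu_\theta/d\mu_0$ is smooth in $\theta$, and both its logarithm and $\ell_\theta=\partial_\theta\ln(d\mu_\theta/d\mu_0)$ are uniformly bounded.*

*Proof.* By the definition of $\kappa$, we have $U_f\notin\mathcal B_{\kappa-1}$. Let $b_1,\dots,b_a$ be a maximal algebraically independent subset of the generators of $\mathcal B_{\kappa-1}$. By Lemma 1, $b_1,\dots,b_a,U_f$ are algebraically independent.

Restrict these functions to the measures $\sum_lw_l\nu_l$, for finitely many $\nu_l\in\mathcal M$. They become polynomials in $w$, whose relations form a prime ideal. If this ideal is nonzero, one of its elements fails at some $\nu\in\mathcal M$, and adding $\nu$ to the list makes the ideal strictly smaller. Chains of prime ideals in $a+1$ variables are finite, so some list has no relations.

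By the Jacobian criterion, the $a+1$ gradients are then linearly independent near some point $w$ with positive entries. The implicit function theorem gives a smooth curve $w(\theta)$ there on which $b_1,\dots,b_a$ are constant and $U_f$ increases. Every other generator is algebraically dependent on $b_1,\dots,b_a$. Its gradient therefore lies in the span of theirs, and it too is constant on the curve. This applies to the total mass, so we can normalize. The bounds hold because the $w_l(\theta)$ are smooth and positive on $[0,1]$. ∎

### A.2 Expanding the Posterior

In this subsection, $\mu$ is a distribution with full support on a finite set $\Omega$. A function on $\Omega^n$ has *degree at most $m$* if it is a sum of functions of at most $m$ coordinates each. Write $\nabla_{i,z}F(x)=F(x^{i\leftarrow z})-F(x)$ and $\mathrm{Lip}(F)=\max_{i,z,x}|\nabla_{i,z}F(x)|$. Given $H:\Omega^n\to\mathbb R$, let $\langle\cdot\rangle_\lambda$ and $\mathrm{Cov}_\lambda$ denote mean and covariance under the distribution proportional to $e^{\lambda H}\mu^{\otimes n}$.

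**Lemma 3.** *Let $H$ have degree at most $t$ and $\mathrm{Lip}(H)\le\epsilon\le1/(12t^2)$. Let $W$ have degree at most 1 and $\mathrm{Lip}(W)\le1$. Let $q$ depend only on $x_S$, with $|S|\le t$. For every integer $K\ge0$,*
$$\Big|\mathrm{Cov}_1(q,W)-\sum_{j<K}\frac1{j!}\,\partial_\lambda^j\mathrm{Cov}_\lambda(q,W)\big|_{\lambda=0}\Big|\le C\epsilon^K\langle|q|\rangle_0,$$
*where $C$ depends only on $t$ and $K$.*

*Proof.* **Step 1: functions of low degree.** If $G$ has degree at most $m$, then for every $x$,
$$\textstyle\sum_i\max_z|\nabla_{i,z}G(x)|\le4m^2\|G\|_\infty.\tag{2}$$
We argue as in Filmus et al. (2016). Pick a maximizing $z_i$ for each $i$, and consider the indices with $\nabla_{i,z_i}G(x)>0$. Replace each such $x_i$ by $z_i$ independently with probability $s$. The expected value of $G$ is a polynomial in $s$ of degree at most $m$, bounded by $\|G\|_\infty$ on $[0,1]$. Its derivative at 0 is the sum of the positive differences, and is at most $2m^2\|G\|_\infty$ by Markov's polynomial inequality. The negative differences are handled in the same way.

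For $\lambda\in[0,1]$ and $z\sim\mu$, define
$$\mathcal L_\lambda F=-\textstyle\sum_i\mathbb E_z\big[e^{\lambda\nabla_{i,z}H/2}\,\nabla_{i,z}F\big].$$
Then $-\mathcal L_\lambda$ generates an irreducible Markov chain that is reversible for $\langle\cdot\rangle_\lambda$. In particular $\langle\mathcal L_\lambda F\rangle_\lambda=0$, and
$$\langle V\mathcal L_\lambda F\rangle_\lambda=\tfrac12\Big\langle\textstyle\sum_i\mathbb E_z\big[e^{\lambda\nabla_{i,z}H/2}\,\nabla_{i,z}F\,\nabla_{i,z}V\big]\Big\rangle_\lambda.\tag{3}$$

Let $G=\sum_{a\le m}G^{(a)}$ be the Hoeffding decomposition under $\mu^{\otimes n}$, so that $\mathcal L_0G^{(a)}=aG^{(a)}$. For $s\in[0,1]$, the function $\sum_as^aG^{(a)}$ is obtained by resampling each coordinate with probability $1-s$, so it is bounded by $\|G\|_\infty$. Its coefficients therefore satisfy $\|G^{(a)}\|_\infty\le C_m\|G\|_\infty$. Thus $F=\sum_{a\ge1}G^{(a)}/a$ has degree at most $m$, and
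$$\mathcal L_0F=G-\langle G\rangle_0,\qquad\|F\|_\infty\le C'_m\|G\|_\infty.\tag{4}$$

**Step 2: a covariance bound independent of $n$.** Solve $\mathcal L_\lambda V=W-\langle W\rangle_\lambda$. Let $\Lambda=\mathrm{Lip}(V)=V(x)-V(x')$, where $x$ and $x'$ differ only in coordinate $j$. With $c_{i,z}=e^{\lambda\nabla_{i,z}H/2}$,
$$1\ge W(x)-W(x')=\textstyle\sum_i\mathbb E_z\big[c_{i,z}(x')\nabla_{i,z}V(x')-c_{i,z}(x)\nabla_{i,z}V(x)\big].$$
The difference $\nabla_{i,z}V(x')-\nabla_{i,z}V(x)$ equals $\Lambda$ for $i=j$, and is nonnegative for $i\ne j$ by maximality. So term $j$ is at least $(1-2\epsilon)\Lambda$, and each other term is at least $-\Lambda\max_z|c_{i,z}(x)-c_{i,z}(x')|$.

We have $|c_{i,z}(x)-c_{i,z}(x')|\le|\nabla_{i,z}D(x)|$, where $D(y)=H(y^{j\leftarrow x_j})-H(y^{j\leftarrow x'_j})$. This function has degree at most $t$ and $\|D\|_\infty\le\epsilon$. By (2), $1\ge\Lambda(1-2\epsilon-4t^2\epsilon)\ge\Lambda/2$. For $G$ of degree at most $m$, (2) and (3) now give
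$$|\mathrm{Cov}_\lambda(G,W)|=|\langle G\mathcal L_\lambda V\rangle_\lambda|\le8m^2\|G\|_\infty.\tag{5}$$

**Step 3: induction on $K$.** Call a smooth function of $\lambda\in[0,1]$ *$(K,B)$-regular* if it is within $B(\lambda\epsilon)^K$ of a polynomial of degree less than $K$ (the zero polynomial if $K=0$). That polynomial is necessarily its Taylor polynomial at 0.

We claim that for $G$ of degree at most $m$, both $\langle G\rangle_\lambda$ and $\mathrm{Cov}_\lambda(G,W)$ are $(K,C_{t,m,K}\|G\|_\infty)$-regular. For $K=0$ this is trivial for the mean and is (5) for the covariance.

The induction uses the following observation. Suppose that $G_j$ has degree at most $m+jt$ and $\|G_j\|_\infty\le B(t\epsilon)^j/j!$. If the claim for means holds up to order $K-j_0$, then $\sum_{j\ge j_0}\lambda^j\langle G_j\rangle_\lambda$ is $(K,CB)$-regular. The same is true with covariances in place of means. Indeed, the terms with $j\ge K$ sum to at most $CB(\lambda\epsilon)^K$ by the bounds for $K=0$. Each remaining term is $\lambda^j$ times a $(K-j,CB\epsilon^j)$-regular function.

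Now let $K\ge1$, take $F$ from (4), and set
$$G_j=\frac1{j!}\sum_i\mathbb E_z\big[(\tfrac12\nabla_{i,z}H)^j\,\nabla_{i,z}F\big],\qquad G'_j=\frac1{2\,j!}\sum_i\mathbb E_z\big[(\tfrac12\nabla_{i,z}H)^j\,\nabla_{i,z}F\,\nabla_{i,z}W\big].$$
These functions have degree at most $m+1+jt$. By (2) and (4), they are bounded by $C\|G\|_\infty\epsilon^j/j!$. Since $G-\langle G\rangle_0=\mathcal L_\lambda F+\sum_{j\ge1}\lambda^jG_j$, identity (3) yields
$$\langle G\rangle_\lambda=\langle G\rangle_0+\sum_{j\ge1}\lambda^j\langle G_j\rangle_\lambda,\qquad \mathrm{Cov}_\lambda(G,W)=\sum_{j\ge1}\lambda^j\mathrm{Cov}_\lambda(G_j,W)+\sum_{j\ge0}\lambda^j\langle G'_j\rangle_\lambda.$$
The first identity proves the claim for means at order $K$, for all $m$. The second then proves it for covariances.

**Step 4: passing to the $L^1$ norm.** For $z\in\Omega^S$, put $D_z(x)=H(x^{S\leftarrow z})-H(x)$ and $W_z(x)=W(x^{S\leftarrow z})-W(x)$. Exchanging $z\sim\mu^{\otimes S}$ with $x_S$ shows that for every $V$,
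$$\langle V\rangle_\lambda=\mathbb E_z\big\langle e^{\lambda D_z(x)}V(x^{S\leftarrow z})\big\rangle_\lambda.\tag{6}$$
Taking $V=q\,(W-\langle W\rangle_\lambda)$ gives
$$\mathrm{Cov}_\lambda(q,W)=\mathbb E_z\Big[q(z)\big(\mathrm{Cov}_\lambda(e^{\lambda D_z},W)+\langle e^{\lambda D_z}W_z\rangle_\lambda\big)\Big].$$
Here $D_z$ has degree at most $t$ and is bounded by $t\epsilon$, while $W_z$ has degree at most 1 and is bounded by $t$. Expanding the exponentials and using Step 3, the factor multiplying $q(z)$ is $(K,C)$-regular for every $z$. The lemma follows. ∎

### A.3 Removing the Low-Order Terms

Fix $n$, and consider an $\epsilon$-DP $t$-group protocol on the finite domain $\mathcal X_d=\mathcal C\times[d]^p$. Fix a dataset $x^*$, and write $\mathbb E_*$ for expectation over its transcript. By privacy, the transcript laws of all datasets are mutually absolutely continuous. Let $\rho_k(z)$ be the likelihood ratio of $Y_k$, given $T_{k-1}$, between the group inputs $z$ and $x^*_{S_k}$. The log-likelihood ratio of $T_k$ is then
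$$H_k(x)=\textstyle\sum_{j\le k}\ln\rho_j(x_{S_j}).$$

This function has degree at most $t$. Since $T_k$ is $\epsilon$-DP, almost surely $\mathrm{Lip}(H_k)\le\epsilon$ and $|H_k|\le n$. Inclusion–exclusion around $x^*$ gives $H_k=\sum_{1\le|S|\le t}h_{k,S}(x_S)$ with $|h_{k,S}|\le2^tn$. Under $\mathbb E_*$, the sequence $e^{H_k(x)}$ is a martingale with values in $[e^{-n},e^n]$. Orthogonality of its increments gives
$$\textstyle\sum_k\mathbb E_*(\rho_k(x_{S_k})-1)^2\le e^{4n}\quad\text{for every }x.\tag{7}$$

We embed the family of Lemma 2 in $\mathcal X_d$ as follows. Cut each score axis into $N$ intervals of $\mu_0$-mass $1/N$. Given $J\subseteq[d]$ of size $pN$, split it into consecutive blocks $J_1<\dots<J_p$ of size $N$. Let $\phi:\mathcal X\to\mathcal X_d$ keep the label and send the $i$-th interval of axis $a$ to the $i$-th element of $J_a$. Among a bounded number of draws from $\mu_\theta$, two share an interval with probability $O(1/N)$. Outside this event, $\phi$ preserves patterns.

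Let $\bar\mu_\theta$ be the image of $\mu_\theta$ under $\phi$. Its support $\Omega$ does not depend on $\theta$. The function $W_\theta(x)=\sum_i\partial_\theta\ln\bar\mu_\theta(x_i)$ has $\mathrm{Lip}(W_\theta)\le2\|\ell_\theta\|_\infty$. Using the notation of Lemma 3 with $\mu=\bar\mu_\theta$ and $H=H_{k-1}$, define
$$Q_k(\theta)=\sum_{j<\kappa-1}\frac1{j!}\,\partial_\lambda^j\mathrm{Cov}_\lambda(\rho_k,W_\theta)\big|_{\lambda=0}.$$

**Lemma 4.** *For every $n$, every $\eta>0$ and all large enough $N$, there is $d$ with the following property. For every protocol as above, some choice of $J$ gives $\sum_k\mathbb E_*Q_k(\theta)^2\le\eta$ for all $\theta$.*

*Proof.* In this proof, constants may also depend on $n$, but not on $N$, $d$ or the protocol. With the transcript fixed and $\mathbb E_\theta$ denoting the mean under $\bar\mu_\theta^{\otimes n}$,
$$\mathrm{Cov}_\lambda(\rho_k,W_\theta)=\partial_\theta\,\frac{\mathbb E_\theta[(\rho_k-1)e^{\lambda H}]}{\mathbb E_\theta[e^{\lambda H}]}.$$
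The coefficient of $\lambda^j$ in the ratio is a fixed linear combination of products $\mathbb E_\theta[(\rho_k-1)H^{a_0}]\,\mathbb E_\theta[H^{a_1}]\cdots$ with $a_0+a_1+\dots=j$. Expand $H$ into the $h_{k-1,S}$, and use separate variables for each expectation. Then $Q_k(\theta)$ is a fixed linear combination of boundedly many terms $\partial_\theta\int G_k\,d\bar\mu_\theta^{\otimes m}$, where
$$G_k(z)=\mathbb I[S_k=S]\,(\rho_k(z_{A_0})-1)\cdot\prod_{l=1}^jh_{k-1,S^l}(z_{A_l}),\qquad j\le\kappa-2.$$
Here $S,S^1,\dots,S^j$ are fixed sets of users, and the tuples $A_0,\dots,A_j$ have size at most $t$ and cover $[m]$.

For each such term, let $\Phi(z,z')=\sum_k\mathbb E_*[G_k(z)G_k(z')]$, which is bounded by (7). With $\sigma_\theta(y)=\sum_{i\le m}\ell_\theta(y_i)$,
$$\sum_k\mathbb E_*\Big(\partial_\theta\!\int G_k\,d\bar\mu_\theta^{\otimes m}\Big)^2=\int\Phi(\phi(y),\phi(y'))\,\sigma_\theta(y)\sigma_\theta(y')\,d\mu_\theta^{\otimes2m}(y,y').\tag{8}$$
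It suffices to make (8) small for all terms simultaneously.

*Choice of $J$.* The function $\Phi$ has $D=2mp$ score arguments, which we call slots. Fix $\gamma\in(0,1)$. Color each $D$-subset of $[d]$ by the values of $\Phi$, rounded to multiples of $\gamma$, for all labels and all assignments of its elements to the slots. Apply Ramsey's theorem once for each term. For large $d$, we obtain a set $J$ of size $pN$ with the following property: on distinct scores from $J$, each $\Phi$ is within $\gamma$ of a function $\bar\Phi$ of the labels and the linear order of the slots.

*Swapping two slots.* Take two linear orders that differ by swapping two adjacent slots, and assume that no factor of $G_k(z)G_k(z')$ involves both. Give the other slots the smallest and largest elements of $J$, as the order prescribes. This leaves $N'=pN-D+2$ elements in the middle. Let $M_{uv}$ be the value of $\Phi$ when the two slots receive the $u$-th and $v$-th of these.

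There are exactly two factors of the form $\mathbb I[S_k=S](\rho_k-1)$, and they involve disjoint variables. We can therefore split all the factors into two products, each containing one of these two, so that the first does not depend on $v$ and the second does not depend on $u$. By (7), $M_{uv}$ is the inner product of vectors $a_u$ and $b_v$ of bounded norm in the Hilbert space $\bigoplus_kL^2(\mathbb E_*)$. Hilbert's inequality gives
$$\Big|\sum_{u<v}\frac{M_{uv}-M_{vu}}{v-u}\Big|\le\pi\Big(\sum_u\|a_u\|^2\sum_v\|b_v\|^2\Big)^{1/2}=O(N').$$
Each numerator is within $2\gamma$ of the difference between the two values of $\bar\Phi$, and $\sum_{u<v}1/(v-u)\ge N'(\ln N'-1)$. So the swap changes $\bar\Phi$ by $O(\gamma+1/\ln N)$.

*Conclusion.* Consider two arguments $(z,z')$ in the range of $\phi$, with distinct scores, that give the same pattern to every $z_{A_l}$ and every $z'_{A_l}$. They have the same labels. They also order alike any two slots of a common factor, since the order between different axes is fixed by $J_1<\dots<J_p$. One linear order can be turned into the other by at most $D^2$ adjacent swaps of pairs on which they disagree, and the previous bound applies to each swap.

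Hence, outside an event of probability $O(1/N)$, $\Phi(\phi(y),\phi(y'))$ is within $O(\gamma+1/\ln N)$ of a bounded function $\Psi(\Pi(y),\Pi(y'))$, where $\Pi(y)=(\mathrm{pat}(y_{A_l}))_{0\le l\le j}$. Substituting $\Psi$ into (8) gives
$$\sum_{\pi,\pi'}\Psi(\pi,\pi')\;\partial_\theta\mu_\theta^{\otimes m}(\Pi=\pi)\;\partial_\theta\mu_\theta^{\otimes m}(\Pi=\pi').$$
This is zero, because $\mu_\theta^{\otimes m}(\Pi=\pi)$ is a $(t,\kappa-1)$-moment. So (8) is $O(\gamma+1/\ln N)$ uniformly in $\theta$. Take $\gamma$ small and $N$ large. ∎

### A.4 Proof of Theorem 2

Fix $n$ and a protocol on $\mathcal X$ with MSE $R^2$. We may clip its estimate to the interval spanned by the values of $f$. Take $N$ and $d$ from Lemma 4 with $\eta=e^{-5n}/2$.

We obtain an $\epsilon$-DP $t$-group protocol on $\mathcal X_d$ by adding to every score an independent uniform variable on $[0,1)$, and including these variables in $T_0$. Choose $J$ for this protocol by Lemma 4, and draw the inputs $X$ from $\bar\mu_\theta^{\otimes n}$. The perturbed inputs are i.i.d. from a law in $\mathcal M$, at which $U_f$ takes a value $u_\theta=U_f(\mu_\theta)+O(1/N)$. Thus $\mathbb E(\widehat U-u_\theta)^2\le R^2$.

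**Fisher information.** Let $\mathcal I(\theta)=\mathbb E\big(\mathbb E[W_\theta\mid T]^2\big)$. We claim that
$$\mathcal I(\theta)\le1+Cn\epsilon^{2\kappa}.\tag{9}$$
For $\epsilon>1/(12t^2)$ this follows from $\mathcal I(\theta)\le\mathbb EW_\theta^2=O(n)$, so assume $\epsilon\le1/(12t^2)$.

The posterior of $X$ given $T_k$ is $\nu_k\propto e^{H_k}\bar\mu_\theta^{\otimes n}$. It satisfies $\nu_k=(1+q_k)\nu_{k-1}$, where $q_k=\rho_k/\nu_{k-1}(\rho_k)-1$ depends only on $x_{S_k}$. The martingale $\mathbb E[W_\theta\mid T_k]$ starts at 0 and has increments $\mathrm{Cov}_{\nu_{k-1}}(q_k,W_\theta)$. Apply Lemma 3 with $K=\kappa-1$, after rescaling $W_\theta$. Since $\rho_k\ge e^{-2n}$,
$$|\mathrm{Cov}_{\nu_{k-1}}(q_k,W_\theta)|\le C\epsilon^{\kappa-1}\langle|q_k|\rangle_0+e^{2n}|Q_k(\theta)|.\tag{10}$$

By (6) and Pinsker's inequality,
$$\langle|q_k|\rangle_0^2\le e^{2t\epsilon}\,\nu_{k-1}(|q_k|)^2\le2e^{2t\epsilon}\,\mathrm{KL}(\nu_k\|\nu_{k-1}).$$
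The chain rule for mutual information, the independence of the inputs and privacy give in turn
$$\sum_k\mathbb E\,\mathrm{KL}(\nu_k\|\nu_{k-1})=I(X;T)\le\sum_iI(X_i;T\mid X_{-i})\le n\epsilon(e^\epsilon-1)\le2n\epsilon^2.$$
Finally, the law of $T$ has density at most $e^n$ with respect to its law under $x^*$. Squaring (10), taking expectations and summing over $k$ yields $\mathcal I(\theta)\le Cn\epsilon^{2\kappa}+2e^{5n}\eta$, which is (9).

**From information to error.** Let $g(\theta)=\mathbb E\widehat U$. Then $g'(\theta)=\mathbb E\big[(\widehat U-u_\theta)\,\mathbb E[W_\theta\mid T]\big]$, so $|g'(\theta)|\le R\sqrt{\mathcal I(\theta)}$. Also $|g(\theta)-u_\theta|\le R$. For $N$ large enough,
$$\tfrac12|U_f(\mu_1)-U_f(\mu_0)|\le|u_1-u_0|\le2R+R\sqrt{1+Cn\epsilon^{2\kappa}}.$$
The left side is a positive constant depending only on $f$ and $t$. This proves the first statement.

If each user takes part in at most one release, then $H_{k-1}$ does not depend on $x_{S_k}$. Hence $\mathrm{Cov}_\lambda(q_k,W_\theta)$ is constant in $\lambda$. For $\kappa\ge2$ it equals its Taylor polynomial, so (10) holds without its first term, for all $\epsilon\le1$. Then $\mathcal I(\theta)\le1$, and the second statement follows. ∎

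## B Details and Proofs for the Exponents

We prove Theorem 3 using the following criterion.

**Lemma 5.** *If two distributions give the same law to the pattern of $m$ independent points but different values to $U_f$, then $\kappa_t(f)\ge m/(t-1)$.*

*Proof.* A $(t,k)$-moment factorizes over the connected components of the hypergraph formed by the $A_l$. Each component has at most $k(t-1)+1$ points. If $k(t-1)<m$, the two distributions therefore have the same $(t,k)$-moments. ∎

A nonconstant statistic of degree at most $t$ has $\kappa_t=1$. This covers AUC, Kendall's tau, and Spearman's rho for $t=3$.

**VUS.** The chain $s_1<\dots<s_r$ splits into $\lceil(r-1)/(t-1)\rceil$ segments of at most $t$ points, with consecutive segments sharing an endpoint. This gives the upper bound.

For the lower bound, associate with a word $w=c_1\cdots c_L$ over $[r]$ the measure that puts label $c_a$ and Lebesgue measure on $[a-1,a]$, for each $a$. Let $\Sigma(w)=e^{X_{c_1}}\cdots e^{X_{c_L}}$, a power series in noncommuting variables. Its coefficient of $X_{i_1}\cdots X_{i_m}$ is the mass of the increasing $m$-tuples with labels $i_1,\dots,i_m$.

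Let $u_1$ be the word $1$, let $v_1$ be empty, and define the concatenations $u_{j+1}=u_j\,(j+1)\,v_j$ and $v_{j+1}=v_j\,(j+1)\,u_j$. The differences $\delta_j=\Sigma(u_j)-\Sigma(v_j)$ satisfy
$$\delta_{j+1}=\delta_j\,e^{X_{j+1}}\,\Sigma(v_j)-\Sigma(v_j)\,e^{X_{j+1}}\,\delta_j.$$
By induction, $\delta_j$ has no term of degree below $j$, and its coefficient of $X_1\cdots X_j$ is 1. For $r\ge2$ the words $u_r$ and $v_r$ have equal length. Their normalized measures thus satisfy Lemma 5 with $m=r-1$.

**Spearman's rho.** The kernel is a product of two functions of pairs, so $\kappa_2\le2$. Let $y$ be uniform on $[0,1]$ and $z=y+1/2\bmod1$. Two independent points are concordant with probability $1/2$, as under the uniform law on the square. However, $\rho=12\,\mathbb E[yz]-3=-1/2$, while the uniform law has $\rho=0$. Lemma 5 with $m=2$ gives $\kappa_2\ge2$.

**Sign covariance.** We have
$$I_y=\tfrac14(\alpha_{13}+\alpha_{24})(\alpha_{14}+\alpha_{23}).$$
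Indeed, the right side equals 1 exactly when the four signs agree, and the value $-1$ would require a cycle of strict inequalities. Hence $I_yI_z$ is a linear combination of products $\alpha_{ia}\alpha_{ib}\beta_{jc}\beta_{jd}$, formed from two paths of length 2 in the cycle $1,3,2,4$. Each path involves three points, so $\kappa_3\le2$.

Such a product involves at most three pairs unless the two paths are opposite, with the same endpoints $a,b$. In that case, use the identity
$$\alpha_{ia}\alpha_{ib}=1+\alpha_{ab}(\alpha_{ia}-\alpha_{ib})$$
and its analogue for $\beta_{ja}\beta_{jb}$. Each resulting term involves at most three pairs, so $\kappa_2\le3$.

For the lower bounds, place four squares of side $1/4$ along the diagonal of $[0,1]^2$. Spread mass $1/4$ uniformly on either the increasing or the decreasing diagonal of each. Let $\mu$ be decreasing in the two middle squares only, and $\mu'$ in the two outer squares only.

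Three points can form only the patterns 123, 132, 213 and 321. Under both laws, 321 has probability $2/64$, and exactly two points share a decreasing square with probability $18/64$. By central symmetry, the latter probability splits evenly between 132 and 213. So the two laws agree on three points.

For four points, the split into a lower and an upper pair differs between $y$ and $z$ exactly when the two middle points in the $y$ order share a decreasing square that does not contain all four. This has probability $36/256$ for each middle square and $12/256$ for each outer square. Thus $\tau^*(\mu)=2/3-72/256$ and $\tau^*(\mu')=2/3-24/256$. Lemma 5 with $m=3$ gives $\kappa_2\ge3$ and $\kappa_3\ge2$.

**Pattern 1324.** The pattern is determined by the triples $(1,2,3)$ and $(2,3,4)$. It has positive probability under $\mu$ and probability zero under $\mu'$. Hence $\kappa_3=2$.

Write $x\prec x'$ if both scores of $x$ are smaller than those of $x'$. Then
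$$\mathbb P(x_1\prec x_2\prec x_4,\ x_1\prec x_3\prec x_4)=2U_f+2\,\mathbb P(x_1\prec x_2\prec x_3\prec x_4),$$
so $\kappa_2\le4$.

Suppose that $\kappa_2\le3$. By homogeneity, $U_f$ times a power of the total mass lies in $\mathcal B_3$, and Lemma 1 gives $U_f\in\mathcal B_3$. Since $U_f$ has degree 4, it is a linear combination of functionals $U_g$, where $g$ has degree 4 and depends on the patterns of at most three pairs.

For a permutation $\pi$ of size 4, let $\nu_1,\dots,\nu_4$ be uniform on small squares centered at the points $(a,\pi(a))$. Let $u[\pi]$ be the coefficient of $w_1w_2w_3w_4$ in $u(\sum_aw_a\nu_a)$. Then $U_g[\pi]$ is the sum of $g$ over the 24 assignments of its arguments to these points. Define the linear form $\chi(u)=\sum_\pi\operatorname{sign}(\pi)\,u[\pi]$, where $\pi$ ranges over the 16 permutations with one point in each quadrant around $(5/2,5/2)$.

These permutations arise from four independent choices: the horizontal order of the two left points and of the two right points, and the vertical order of the two bottom points and of the two top points. Reversing one choice flips $\operatorname{sign}(\pi)$ and changes the pattern of that pair only. For each assignment of arguments to quadrants, $g$ ignores at least one of these four pairs, so the terms cancel and $\chi(U_g)=0$.

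But 1324 is one of the 16 permutations, so $\chi(U_f)=-1$. This contradiction shows that $\kappa_2=4$. ∎
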